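\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,mathtools,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ub}{u_{\mathrm b}}
\newcommand{\AK}{A_{\mathrm K}}
\newcommand{\Cp}{C_{\mathrm p}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Post}{Post}

\title{\LARGE \bf A polynomial-time approximation scheme for constrained stabilisation of norm-bounded recurrent neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies state-feedback stabilisation of a recurrent neural network with smooth activations, ellipsoidal disturbances and polytopic constraints. We assume that a locally stabilising gain is given, and that its time constant, the disturbance size and suitable Euclidean norms of the weights are bounded by a constant $\kappa$. The benchmark is the class of all causal regulators that have a robustness margin $\eps$, keep their trajectories in a ball of radius $\kappa$, and have asymptotic gain at most $2\kappa$ for small disturbances. In $(M/\eps)^{c/\eps^2}$ operations, where $M$ is the total dimension and $c$ depends only on $\kappa$, we compute a controller that satisfies the constraints and has finite $\ell_p$ gain from every initial state that this class can handle. Incremental stability is not required. The controller contains a free stable operator, through which every $\ell_p$-stable regulator of the class is reproduced exactly. For additive Lipschitz losses and independent, finitely valued disturbances, the construction also attains the robust optimal cost of the class up to $\eps$ per step. Finally, we prove unconditionally that the exponent of $M$ must grow as $1/\eps^2$ for deterministic algorithms, already for plants with one $\tanh$ neuron.
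\end{abstract}

\section{INTRODUCTION}
Steering a disturbed nonlinear plant to an equilibrium without violating its constraints is a game between the controller and the disturbance. Dynamic programming solves this game in principle, at a cost that is exponential in the state dimension. Design methods therefore tend to give up either completeness or scalability.

Scalable methods restrict the policies. For stable plants without constraints, internal model control (IMC) describes every stability-preserving policy by a free stable operator~\cite{nsls,boost}. Ravasio, Saccani, Farina and Ferrari-Trecate~\cite{source} added hard constraints for plants modelled by a recurrent neural network (RNN). They design a linear gain through linear matrix inequalities (LMIs) and clip the IMC input to a fixed box. Their guarantees hold in an invariant ellipsoid, and their completeness result covers the responses that respect this ellipsoid and this box. They leave the enlargement of the region of attraction as future work.

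Predictive controllers~\cite{regional} and, for noise-free plants, scheduled predictive safety filters~\cite{psf} can cover larger regions. They solve a nonlinear program online, and their region depends on a horizon and on terminal ingredients. The parametrisation in~\cite{local} contains all locally exponentially stabilising controllers, but it does not prescribe a region or enforce constraints.

Complete methods are based on finite abstractions~\cite{pola}. Liu~\cite{liu} and Li and Liu~\cite{liliu} showed that a controller can be synthesised whenever one exists for a slightly more disturbed plant. These constructions partition the state space into a number of cells that is exponential in its dimension. Random sampling avoids this growth for certain expected costs~\cite{rust,kearns}, but does not give constraint satisfaction for every disturbance.

In this work, we show that the RNN structure allows both properties at once. Under norm bounds of the kind certified by the LMIs of~\cite{source}, completeness up to a fixed margin is attainable in time polynomial in the numbers of states, inputs, neurons and constraints. To the best of our knowledge, no earlier method for this problem has such a guarantee.

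\subsubsection*{Contributions}
All results concern state feedback under the norm bounds of Assumption~\ref{ass:scale}. The benchmark consists of the $\eps$-admissible regulators of Definition~\ref{def:adm}, which may be discontinuous and have arbitrary memory.
(i) For fixed $\eps$, we compute in polynomial time a safe region of attraction that contains the region of every benchmark regulator (Theorems~\ref{thm:table} and~\ref{thm:main}).
(ii) On this region, we give an IMC parametrisation that is safe and $\ell_p$-stable for every stable operator, and that contains every $\ell_p$-stable benchmark regulator (Theorem~\ref{thm:main}).
(iii) For additive, possibly nonconvex, Lipschitz losses and independent, finitely valued disturbances, we approximate the global robust optimum over the benchmark (Theorem~\ref{thm:cost}).
(iv) The degree of the polynomial is $O(1/\eps^2)$, and we prove that this order is optimal for deterministic algorithms (Theorem~\ref{thm:lower}).

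Several tools are borrowed. Covering a Euclidean ball by perceptron updates is taken from Zhang~\cite{zhang}, and enumerating sparse approximations to solve a game goes back at least to~\cite{lmm}. Absorbing abstraction errors in a stable linear loop is familiar from~\cite{tube,hier}. The nested fixed point is standard in reactive synthesis~\cite{gr1}. The use of a summable signal to limit a learned input follows~\cite{mad,psf}. The lower bound uses alternation~\cite{cks}, in the manner of the bounds for pebble games in~\cite{aik}.

\subsubsection*{Preliminaries}
We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $|\cdot|_\infty$ for the maximum norm, $\B$ for the closed Euclidean unit ball and $\oplus$ for the Minkowski sum. The $i$-th row of a matrix $V$ is $V_i$, and $\mathbf 1$ is a vector of ones. Sequences are written in bold, with $\|\mathbf x\|_p=(\sum_k|x(k)|^p)^{1/p}$ and $\|\mathbf x\|_\infty=\sup_k|x(k)|$. An operator belongs to $\mathcal L_p$ if it is causal and maps $\ell_p$ into $\ell_p$. An \emph{operation} is an arithmetic operation, a comparison, or an evaluation of an activation, its derivative or a stage loss.

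\section{PROBLEM STATEMENT}
\subsection{The plant model}
As in~\cite{source}, the plant is
\begin{equation}\label{eq:plant}
x^+=A_xx+B_uu+B_\sigma\sigma(\tilde Ax+\tilde Bu)+w,\quad y=Cx,
\end{equation}
with $x\in\R^n$, $u\in\R^m$ and scalar activations $\sigma_1,\dots,\sigma_\nu$. The state is measured. The disturbance lies in an ellipsoid $\W=D\B$, with $D$ invertible, and $u$ and $y$ must lie in polytopes $\mathbb U$ and $\mathbb Y$.

Let $(\bar x,\bar u)$ be the target equilibrium and $K$ a given gain. The substitution $u=\bar u+K(x-\bar x)+\ub$ excludes no regulator. From now on, $x$ denotes the deviation from $\bar x$, and we call $z=(x,\ub)$ a \emph{pair}. With $\bar v=\tilde A\bar x+\tilde B\bar u$, define
\begin{align*}
V&=[\tilde A+\tilde BK,\ \tilde B],\\
L&=[A_x+B_uK,\ B_u]+B_\sigma\diag(\sigma_i'(\bar v_i))V,\\
q_i(v)&=\sigma_i(\bar v_i+v)-\sigma_i(\bar v_i)-\sigma_i'(\bar v_i)v.
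\end{align*}
Let $\AK$ consist of the first $n$ columns of $L$. The error dynamics is
\begin{equation}\label{eq:error}
\begin{gathered}
x(k+1)=F(z(k))+w(k),\\
F(z)=Lz+\Psi(z),\qquad \Psi(z)=B_\sigma q(Vz).
\end{gathered}
\end{equation}
The constraints take the form $Gz\le g$. The loss depends on a performance output $\Cp z$, which may collect the deviations of $y$ and $u$. We stack $V$, $G$ and $\Cp$ into a matrix $H$ with $n_H$ rows. The total dimension is $M=n+m+n_H$.

\begin{ass}\label{ass:scale}
An integer $\kappa\ge2$ is known such that
\begin{itemize}
\item[(a)] $|\AK|\le\rho\coloneqq1-1/\kappa$, $|L|\le\kappa$ and $|D|\le\kappa$;
\item[(b)] $|H_i|\le\kappa$ for every row of $H$;
\item[(c)] each $\sigma_i$ is twice continuously differentiable with $|\sigma_i''|\le\kappa$, and $|B_\sigma\Lambda V|\le\kappa$ for every diagonal $\Lambda$ with $|\Lambda|\le1$.
\end{itemize}
\end{ass}
Only the linearisation at the target has to contract. Elsewhere the loop may be expanding or have other attractors. The last bound in (c) holds if $|B_\sigma|\,|V|\le\kappa$. It also holds if the columns $b_i$ of $B_\sigma$ satisfy $\sum_i|b_i|\,|V_i|\le\kappa$. This is the wide-network scaling of~\cite{barron}, in which all neurons may be far from their linear range at once.

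\begin{remark}
Suppose that the conditions of~\cite[Corollary~1]{source} hold with all $h_{\mathrm s,i}>1$, in the notation of that paper. Choose coordinates in which the invariant ellipsoid is $\B$ and the norm of $\ub$ is $|G_{\mathrm b}\ub|/\sqrt{2m}$. Conditions (7a)--(7c) there give $|D|\le1$. They also show that, for any slopes $\sigma_i'\in[1-1/h_{\mathrm s,i},1]$, the Jacobian of $F$ has norm at most $1$, and its state block has norm at most $(1-1/\gamma_{\mathrm s})^{1/2}$. Subtracting two such matrices gives $|B_\sigma\Lambda V|\le2\max_ih_{\mathrm s,i}$. Condition (7g) places the slopes at the target in this range, and (7d) bounds $|V_i|$ by the half-width of the sector interval. After scaling the rows of $G$ and $\Cp$, Assumption~\ref{ass:scale} thus holds with a $\kappa$ that depends only on $\gamma_{\mathrm s}$, the $h_{\mathrm s,i}$ and the activations. We do not require these LMIs to be feasible.\hfill$\square$
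\end{remark}

\subsection{The control problem}
A \emph{regulator} is any causal rule $\ub(k)=R(x(0{:}k),k)$. The problem posed in~\cite{source} is to minimise an expected loss $\mathbb E[\mathcal J]$ over a horizon $T$, subject to constraint satisfaction and $\ell_p$-stability. We impose these two requirements in the form
\begin{equation}\label{eq:spec}
Gz(k)\le g\ \ \forall k\ge0,\quad \mathbf z\in\ell_p,\qquad\forall\,\mathbf w\in\ell_p\cap\W^{\mathbb Z_{\ge0}},
\end{equation}
which implies that the deviations of $u$ and $y$ belong to $\ell_p$. Our controllers satisfy~\eqref{eq:spec} exactly. The approximation lies only in the class with which they are compared.

\begin{definition}\label{def:adm}
Let $\eps\in(0,1]$. A regulator is \emph{$\eps$-admissible} from $x(0)$ if, for every disturbance sequence with values in $\W\oplus\eps\B$,
\begin{itemize}
\item[(A1)] $Gz(k)\le g-\eps\mathbf 1$ and $|z(k)|\le\kappa$ for all $k\ge0$;
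\item[(A2)] $\limsup_k|z(k)|\le2\kappa\limsup_k|w(k)|$ whenever $\limsup_k|w(k)|\le\eps$.
\end{itemize}
The set of initial states with an $\eps$-admissible regulator is $\mathcal X_\eps$. The set of pairs that occur on the corresponding trajectories is $\mathcal S_\eps$.
\end{definition}
Both conditions pass to the tails of trajectories, so $\mathcal X_\eps$ is the projection of $\mathcal S_\eps$ on the state. No settling time is prescribed, and large disturbances may keep the state away from the target for ever. The radius $\kappa$ restricts the benchmark and is not a constraint of the plant.

The sets above do not depend on the loss. Our statements about optimal cost use the following additional assumption.
\begin{ass}\label{ass:cost}
The loss is $\mathcal J=\sum_{k=0}^Tl_k(\Cp z(k))$, where each $l_k$ is $1$-Lipschitz for $|\cdot|_\infty$. The disturbances $w(0),\dots,w(T-1)$ are independent, and each has a given law on at most $S$ points of $\W$, called atoms.
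\end{ass}
The robust optimal cost of the benchmark is
\begin{equation}\label{eq:value}
J_\eps(x(0))=\inf_{R}\ \sup_{\mathbf d}\ \mathbb E[\mathcal J].
\end{equation}
Here $R$ is $\eps$-admissible from $x(0)$, the plant is driven by $w(k)+d(k)$, and $d(k)\in\eps\B$ may depend on $w(0{:}k)$.

As $\eps$ decreases, the benchmark accounts for every stabilising regulator that has some slack, whatever its gain. Call a regulator \emph{strictly admissible} on a nonempty set $\mathcal X_0$ if there is $\eps_0\in(0,1]$ with the following property. For all $x(0)\in\mathcal X_0$ and all disturbances in $\W\oplus\eps_0\B$, we have $Gz(k)\le g-\eps_0\mathbf 1$ and $|z(k)|\le\kappa-\eps_0$, and $z(k)\to0$ if the disturbance is eventually zero.

\begin{proposition}\label{prop:exhaust}
Let Assumption~\ref{ass:scale} hold and let $R$ be strictly admissible on $\mathcal X_0$. For all sufficiently small $\eps$, every pair visited by $R$ from $\mathcal X_0$ under disturbances in $\W$ belongs to $\mathcal S_\eps$. If Assumption~\ref{ass:cost} also holds, then for each $x(0)\in\mathcal X_0$ the expected loss of $R$ is at least $\limsup_{\eps\to0}J_\eps(x(0))$.\hfill$\square$
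\end{proposition}
All proofs are given in the Appendix.

\subsection{Proposed control scheme}
The controller splits the current pair as $z=\zeta+e$. The term $\zeta$ is governed by a finite table. The error $e$ evolves in the stable linear loop $\AK$, driven by rounding errors.

A table of polynomial size cannot make $|e|$ small, since this takes exponentially many points. We allow $|e|$ to be large, and require only that $e$ has a small effect on each single neuron and each single constraint. The RNN structure then makes the total nonlinear effect of $e$ small in the Euclidean norm, so that the margin $\eps$ absorbs it.

\section{STABILISING CONTROLLER DESIGN}
Set $\lambda=1-1/(2\kappa)$, so that $\rho\le\lambda^2$. For states $x$ and pairs $z=(x,\ub)$, define the seminorms
\begin{align*}
|x|_*&=\sup_{j\ge0}\lambda^{-j}\,|H(\AK^jx,0)|_\infty,\\
|z|_*&=\max\{|Hz|_\infty,\ |x|_*,\ \lambda^{-1}|Lz|_*\}.
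\end{align*}
The definitions and Assumption~\ref{ass:scale} give
\begin{equation}\label{eq:semi}
\begin{gathered}
|(x,0)|_*=|x|_*\le\kappa|x|,\qquad |z|_*\le2\kappa^2|z|,\\
|Hz|_\infty\le|z|_*,\qquad |Lz|_*\le\lambda|z|_*.
\end{gathered}
\end{equation}
The first lemma bounds a Euclidean norm by a maximum norm, with no factor that depends on the dimension.

\begin{lemma}\label{lem:remainder}
Under Assumption~\ref{ass:scale}, all pairs $z,z'$ satisfy
\[
|\Psi(z)-\Psi(z')|\le\kappa^2\max\{|z|,|z'|\}\,|V(z-z')|_\infty.
\]
\hfill$\square$
\end{lemma}
In particular, $|\Psi(z)|\le\kappa^3|z|^2$, and hence
\begin{equation}\label{eq:local}
|z|\le\frac1{2\kappa^4}\quad\Longrightarrow\quad|F(z)|\le\lambda|x|+2\kappa|\ub|.
\end{equation}
We use three scales, all proportional to the margin:
\begin{equation}\label{eq:scales}
r=\frac{\eps}{4\kappa^4},\qquad\eta=\frac{r}{12\kappa^2},\qquad\delta=\frac{\eta}{18\kappa^{13}}.
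\end{equation}
Below, $c$ denotes a number bounded by a fixed polynomial in $\kappa$. Its value may change between statements.

\begin{lemma}\label{lem:code}
Let Assumption~\ref{ass:scale} hold, and let $\mathbb K$ be one of the sets $\kappa\B\subset\R^{n+m}$, $\W$ and $\eps\B\subset\R^n$. There are a finite codebook $\mathcal N\subset\mathbb K$ and a map $[\,\cdot\,]:\mathbb K\to\mathcal N$ such that
\[
|a-[a]|_*\le\delta,\qquad [a]=0\ \text{ if }\ |a|_*\le\delta.
\]
For the two balls, also $|a-[a]|\le|a|$. The codebook can be listed in $(M/\eps)^{c/\eps^2}$ operations, and $[a]$ can be found in a number of operations polynomial in $M$, $\kappa$ and $1/\eps$.\hfill$\square$
\end{lemma}
Denote the three codebooks by $\mathcal N_z$, $\mathcal N_w$ and $\mathcal N_d$. The expressions $[z]$, $[w]$ and $[d]$ refer to them in this order. The abstract disturbances and their small subset are
\[
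\Omega=\mathcal N_w\oplus\mathcal N_d,\qquad\Omega_0=\{\omega\in\mathcal N_d:|\omega|\le2\eta\}.
\]
Note that $\Omega_0\subseteq\Omega\subset\W\oplus\eps\B$. We write $\xi$ for the state component of a pair $\zeta$.

To allow finite precision, fix for each $\zeta\in\mathcal N_z$ a vector $\hat F(\zeta)$ with $|\hat F(\zeta)-F(\zeta)|\le\delta/\kappa$. For $\omega\in\Omega$, let
\[
\Post(\zeta,\omega)=\{\zeta'\in\mathcal N_z:|\xi'-\hat F(\zeta)-\omega|_*\le2\kappa^4\delta\}.
\]
In the finite game, the disturbance chooses $\omega$ and the controller chooses a successor in $\Post(\zeta,\omega)$. The controller thus selects both the next input and the rounding of the next state. The following procedure solves this game.\smallskip\\
\textit{Step 1:} Set $\mathcal C=\{\zeta\in\mathcal N_z:G\zeta\le g-(\eps/2)\mathbf 1\}$.\\
\textit{Step 2:} Set $\mathcal A_0=\{\zeta\in\mathcal C:|\zeta|\le10\kappa\eta\}$. Obtain $\mathcal A_{j+1}$ by adding to $\mathcal A_j$ each $\zeta\in\mathcal C$ such that $\Post(\zeta,\omega)$ meets $\mathcal A_j$ for all $\omega\in\Omega_0$. The \emph{rank} of $\zeta$ is the least $j$ with $\zeta\in\mathcal A_j$, or infinity if there is none.\\
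\textit{Step 3:} Delete from $\mathcal C$ each $\zeta$ that has infinite rank or has $\Post(\zeta,\omega)\cap\mathcal C=\emptyset$ for some $\omega\in\Omega$. If anything was deleted, return to Step~2.\\
\textit{Step 4:} If $0\notin\mathcal C$, set $\mathcal C=\emptyset$. For $\zeta\in\mathcal C$ and $\omega\in\Omega$, store an element $\tau(\zeta,\omega)$ of least rank in $\Post(\zeta,\omega)\cap\mathcal C$.\smallskip\\
The resulting region is
\[
\hat{\mathcal X}=\{x\in\kappa\B:|x-\xi|_*\le\delta\text{ for some }\zeta\in\mathcal C\}.
\]

\begin{theorem}\label{thm:table}
Under Assumption~\ref{ass:scale}, the following statements hold.\smallskip\\
\textbf{(i)} The procedure, and a test of membership in $\hat{\mathcal X}$, take $(M/\eps)^{c/\eps^2}$ operations. If $\sigma_i=\tanh$ and $L,H,B_\sigma,D,g,\bar v,\eps$ and the tested state are rational, the same bound holds on a Turing machine, up to a polynomial in the input length.\smallskip\\
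\textbf{(ii)} We have $[z]\in\mathcal C$ for every $z\in\mathcal S_\eps$. In particular, $\mathcal X_\eps\subseteq\hat{\mathcal X}$.\hfill$\square$
\end{theorem}
A state outside $\hat{\mathcal X}$ is therefore certified to have no $\eps$-admissible regulator. We next show that every state inside $\hat{\mathcal X}$ can be stabilised safely.

\section{PERFORMANCE-BOOSTING DESIGN}
\subsection{The filtered internal model control}
The internal model recovers $w(k)=x(k+1)-F(z(k))$. Hence the entry $w_{\mathrm e}(k)$ of $\mathbf w_{\mathrm e}=(x(0),w(0),w(1),\dots)$ is known at time $k$. A free causal operator
\[
(\tilde{\mathbf u},\mathbf s)=\boldsymbol{\mathcal M}(\mathbf w_{\mathrm e})
\]
supplies a proposed input $\tilde u(k)\in\R^m$ and a scalar envelope $s(k)$. The controller stores a pair $\zeta(k)$ and the error $e(k)=z(k)-\zeta(k)$. It removes the linear effect of this error from the next measurement by setting
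\[
\chi(0)=x(0),\qquad\chi(k+1)=x(k+1)-Le(k).
\]
At time $k$, it uses the first of the following rules that applies.\smallskip\\
\textit{Rule 1 (boost):} If $\tilde z=(x(k),\tilde u(k))$ satisfies $|\tilde z|\le\min\{\kappa,s(k)\}$ and $[\tilde z]\in\mathcal C$, set $\ub(k)=\tilde u(k)$ and $\zeta(k)=[\tilde z]$.\\
\textit{Rule 2 (base gain):} If $|\chi(k)|\le r$, set $\ub(k)=0$ and $\zeta(k)=(\chi(k),0)$.\\
\textit{Rule 3 (table):} If $k=0$, choose $\zeta(0)\in\mathcal C$ with $|x(0)-\xi(0)|_*\le\delta$. If $k\ge1$, let $\zeta^\circ=0$ if Rule~2 was used at time $k-1$, and $\zeta^\circ=\zeta(k-1)$ otherwise. Then set
\begin{equation}\label{eq:rule}
\begin{aligned}
d(k-1)&=\chi(k)-F(\zeta^\circ)-w(k-1),\\
\zeta(k)&=\tau\big(\zeta^\circ,[w(k-1)]+[d(k-1)]\big).
\end{aligned}
\end{equation}
In both cases, $\ub(k)$ is the input component of $\zeta(k)$.

\subsection{Main results}
\begin{theorem}\label{thm:main}
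Under Assumption~\ref{ass:scale}, the following statements hold for every $p\in[1,\infty]$.\smallskip\\
\textbf{(i)} Let $x(0)\in\hat{\mathcal X}$ and $\mathbf w\in\W^{\mathbb Z_{\ge0}}$. For every causal $\boldsymbol{\mathcal M}$, Rules~1--3 are well defined, $Gz(k)\le g$ for all $k$, and
\begin{equation}\label{eq:gain}
\|\mathbf z\|_p\le\Gamma\,(\|\mathbf w_{\mathrm e}\|_p+\|\mathbf s\|_p),
\end{equation}
where $\Gamma$ depends only on $\kappa$, $\eps$ and the size of $\mathcal C$. Thus every $\boldsymbol{\mathcal M}\in\mathcal L_p$ yields~\eqref{eq:spec}, and $\boldsymbol{\mathcal M}=0$ yields a finite $\ell_p$ gain.\smallskip\\
\textbf{(ii)} Let a regulator satisfy~\eqref{eq:spec} on a set $\mathcal X_0$ of initial states, and keep its pairs in $\mathcal S_\eps$ for all disturbances in $\W$. Then there is $\boldsymbol{\mathcal M}\in\mathcal L_p$ for which Rules~1--3 reproduce all these trajectories exactly.\hfill$\square$
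\end{theorem}
Theorems~\ref{thm:table} and~\ref{thm:main} together give
\[
\mathcal X_\eps\ \subseteq\ \hat{\mathcal X}\ \subseteq\ \{x(0):\eqref{eq:spec}\text{ is feasible}\},
\]
and the middle set is computed in polynomial time for fixed $\kappa$ and $\eps$. Statement~(ii) covers every $\ell_p$-stable $\eps$-admissible regulator. By Proposition~\ref{prop:exhaust}, it also covers any $\ell_p$-stable strictly admissible regulator once $\eps$ is small enough. Unlike~\cite[Theorem~3]{source}, it confines neither the state to the invariant set of the base gain nor $\ub$ to a box tolerated by that gain.

\subsection{Optimising the performance}
By Theorem~\ref{thm:main}(i), any family of stable operators can be trained on any loss and stopped at any time. Training need not find a global optimum, however. Under Assumption~\ref{ass:cost}, the finite game provides one in the sense of~\eqref{eq:value}.

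Add the atoms to $\mathcal N_w$, without changing the map $[\,\cdot\,]$, and run Steps~1--4. For $\zeta\in\mathcal C$, set $\Phi_T(\zeta)=l_T(\Cp\zeta)$ and
\begin{multline}\label{eq:dp}
\Phi_k(\zeta)=l_k(\Cp\zeta)\\
+\mathbb E_{w(k)}\Big[\max_{d\in\mathcal N_d}\ \min_{\zeta'\in\Post(\zeta,w(k)+d)\cap\mathcal C}\Phi_{k+1}(\zeta')\Big].
\end{multline}
For $k\le T$, use Rule~3 alone, with two changes. First, replace $[w(k-1)]$ by $w(k-1)$ when the latter is an atom. Second, choose the initial element or the successor in $\mathcal C$ that minimises $\Phi_k$. For $k>T$, use Rules~1--3 with $\boldsymbol{\mathcal M}=0$.

\begin{theorem}\label{thm:cost}
Let Assumptions~\ref{ass:scale} and~\ref{ass:cost} hold and let $x(0)\in\mathcal X_\eps$. The regulator above satisfies~\eqref{eq:spec} for every $p\in[1,\infty]$, and
\[
\mathbb E[\mathcal J]\le J_\eps(x(0))+(T+1)\eps.
\]
It is computed in $(T+1)S\,(M/\eps)^{c/\eps^2}$ operations.\hfill$\square$
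\end{theorem}
Safety and stability hold here for all disturbances in $\W$, including those that are not atoms. By Proposition~\ref{prop:exhaust}, as $\eps\to0$ the limit superior of the achieved cost is at most the cost of any strictly admissible regulator.

\section{CASE STUDY: A PLANT WITH ONE NEURON}
We now show that the exponent $1/\eps^2$ is inherent in the problem. Consider the plant with input $u=(a\mu,\alpha)$, where $\mu$ is a vector, $\alpha$ a scalar and $a=10^3\eps$, and with dynamics
\begin{equation}\label{eq:hard}
\begin{aligned}
x_1^+&=u+w_1,& x_3^+&=\tfrac12(x_1,x_2)+w_3,\\
x_2^+&=w_2,& x_4^+&=\tanh(30\alpha)-\alpha+w_4.
\end{aligned}
\end{equation}
The blocks $x_1$ and $x_2$ have the dimension of $u$. We take $y=x$, $K=0$, the origin as target and $D=\diag(\eps I,I,\eps I,\eps)$. This plant has the form~\eqref{eq:plant} and forgets its initial state in two steps.

An input of bounded norm can mark on the order of $1/\eps^2$ coordinates with amplitude $a$. The constraints force these marks to follow a computation. The disturbance can point at any coordinate, and the neuron then forces the regulator to declare whether it is marked.

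\begin{theorem}\label{thm:lower}
Let $\kappa=30$, let $\eps\in(0,10^{-4}]$ be rational, and set $t=10^{-7}/\eps^2$. There is a family of instances satisfying Assumption~\ref{ass:scale}, with plant~\eqref{eq:hard} and all entries in a fixed finite set of rationals, on which no deterministic multitape Turing machine distinguishes the following two cases in time $O(M^t)$:
\begin{itemize}
\item[(a)] $x(0)\in\mathcal X_\eps$;
\item[(b)] every regulator violates the constraints for some disturbance in $\W^{\mathbb Z_{\ge0}}$ that is eventually zero.\hfill$\square$
\end{itemize}
\end{theorem}
Membership in $\hat{\mathcal X}$ distinguishes (a) from (b). For $\kappa=30$, the best possible exponent of $M$ is therefore $\Theta(1/\eps^2)$. The lower bound uses no hypothesis such as $\mathrm P\ne\mathrm{NP}$.

\section*{CONCLUSIONS}
For RNN plants with bounded Euclidean norms and a locally stabilising gain, constrained $\ell_p$-stabilisation admits a polynomial-time approximation scheme. Relative to the $\eps$-admissible regulators, it recovers the whole region of attraction and all stable responses and, under Assumption~\ref{ass:cost}, the robust optimal cost up to $\eps$ per step. Its exponent has the optimal order in $\eps$.

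These are complexity results. Our constant $c$ grows as a high power of $\kappa$, the controller is discontinuous, and we do not claim that the enumeration is practical. The bounds are polynomial only when $\kappa$ stays fixed as the dimension grows, which excludes, for instance, disturbances that fill a box of fixed side. The best dependence on $\kappa$ and the output-feedback case are not settled here.

\section{Appendix: Proof of the main results}
We prove the two lemmas first, since the other results rely on them.\smallskip\\
\textbf{Proof of Lemma~\ref{lem:remainder}.}
Since $q_i'(0)=0$ and $|q_i''|\le\kappa$, we can write $q_i'(v)=\beta_i(v)v$ with $|\beta_i|\le\kappa$. Let $z_\theta=z'+\theta(z-z')$. The derivative of $q_i(V_iz_\theta)$ with respect to $\theta$ is
\[
\beta_i(V_iz_\theta)\cdot V_i(z-z')\cdot V_iz_\theta.
\]
Collect the first two factors in a diagonal matrix $\Lambda_\theta$, so that $|\Lambda_\theta|\le\kappa|V(z-z')|_\infty$. Then
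\[
\Psi(z)-\Psi(z')=\int_0^1B_\sigma\Lambda_\theta Vz_\theta\,d\theta.
\]
By Assumption~\ref{ass:scale}(c), $|B_\sigma\Lambda_\theta V|\le\kappa|\Lambda_\theta|$. The claim follows from $|z_\theta|\le\max\{|z|,|z'|\}$.\hfill$\square$\smallskip\\
\textbf{Proof of Lemma~\ref{lem:code}.}
Write $\mathbb K=E\B$ with $E\in\{\kappa I,D,\eps I\}$, and $a=E\alpha$ with $|\alpha|\le1$. By definition, $|E\beta|_*$ is a supremum of terms $|f^\top\beta|$. There are at most $3n_H$ vectors $f$ for each index $j\ge0$. Since $\rho/\lambda\le\lambda$, they satisfy $|f|\le b\lambda^j$ with $b=2\kappa^3$. If $2b\lambda^j\le\delta$, then $|f^\top(\alpha-\beta)|\le\delta$ for all $\alpha,\beta\in\B$. Discard these indices. There remain $n_f=O(n_H\kappa\log(\kappa/\delta))$ vectors.

Start from $\beta=0$. While some $f$ has $|f^\top(\alpha-\beta)|>\delta$, add $\pm(\delta/b^2)f$ to $\beta$, with the sign of $f^\top(\alpha-\beta)$. This lowers $|\alpha-\beta|^2$ by at least $2\delta^2/b^2-\delta^2/b^2=\delta^2/b^2$.

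If the update gives $\theta=|\beta|>1$, replace $\beta$ by $\beta/\theta^2\in\B$. This rational substitute for projection does not increase the distance to $\alpha$, because
\[
|\alpha-\beta|^2-\Big|\alpha-\frac{\beta}{\theta^2}\Big|^2
=\Big(\theta-\frac1\theta\Big)\Big(\theta+\frac1\theta-\frac{2\alpha^\top\beta}{\theta}\Big)\ge0.
\]
The iteration stops after at most $b^2/\delta^2$ updates, with $|\alpha-\beta|\le|\alpha|$. The point $[a]=E\beta$ has the stated properties.

Let $\mathcal N$ consist of the points $E\beta$ generated by all lists of at most $b^2/\delta^2$ signed updates. There are at most $(2n_f+1)^{b^2/\delta^2}$ lists, and~\eqref{eq:scales} gives the operation counts.\hfill$\square$\smallskip\\
\textbf{Proof of Proposition~\ref{prop:exhaust}.}
Let $\mathcal P$ be the set of pairs visited by $R$ from $\mathcal X_0$ under disturbances in $\W\oplus\eps_0\B$. Its closure $\bar{\mathcal P}$ is compact and contains $0$. The compact set
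\[
\mathcal Q=F(\bar{\mathcal P})\oplus\W\oplus(\eps_0/2)\B
\]
lies in $F(\mathcal P)\oplus\W\oplus\eps_0\B$, so each of its points is a state reached by $R$.

Choose $0<\theta\le\min\{\eps_0/(2\kappa),1/(2\kappa^4)\}$ such that $|F(z)-F(z')|\le\eps_0/4$ whenever $z'\in\bar{\mathcal P}$ and $|z-z'|\le\theta$. Set $\mathcal P'=\bar{\mathcal P}\oplus\theta\B$. Every pair in $\mathcal P'$ satisfies (A1) with margin $\eps_0/2$, and
\begin{equation}\label{eq:closure}
F(\mathcal P')\oplus\W\oplus(\eps_0/4)\B\subseteq\mathcal Q.
\end{equation}

From each point of $\mathcal Q$, continuing $R$ with zero disturbance gives a finite input sequence that keeps the pairs in $\mathcal P$ and ends in the interior of $\theta\B$. Call it a \emph{plan}. By continuity, the same plan keeps the pairs in $\mathcal P'$ and ends in $\theta\B$ for all nearby initial states and all small disturbances. By compactness, finitely many plans serve all of $\mathcal Q$ for disturbances of norm at most some $\eps_1>0$.

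Let $\eps\le\min\{\eps_0/4,\eps_1/2,\theta/(4\kappa)\}$. Start from any pair in $\mathcal P'$ and continue as follows. If $|x|\le\theta$, drop any plan and apply $\ub=0$. Otherwise, follow a plan, starting a new one if none is in progress or if the last disturbance exceeded $2\eps$ in norm. By~\eqref{eq:closure} and $\theta\B\subseteq\mathcal P'$, all pairs stay in $\mathcal P'$, which gives (A1).

If $\limsup|w(k)|\le\eps$, plans are eventually not interrupted, and the state enters $\theta\B$. There~\eqref{eq:local} gives $|x^+|\le\lambda|x|+|w|$. Once $|w|\le2\eps$, this keeps the state in $\theta\B$ and yields (A2). Hence $\mathcal P\subseteq\mathcal P'\subseteq\mathcal S_\eps$.

For the second claim, take $\eps$ so small that distinct atoms are more than $2\eps$ apart. While $k\le T$ and each observed disturbance lies within $\eps$ of an atom of its law, apply the input that $R$ applies for those atoms. There are finitely many atom sequences, so the resulting pairs converge uniformly to those of $R$ as $\eps\to0$. In particular, they lie in $\mathcal P'$ for small $\eps$. Afterwards, use the plans. This regulator is $\eps$-admissible, and its worst-case cost in~\eqref{eq:value} tends to the expected loss of $R$.\hfill$\square$\smallskip\\
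\textbf{Proof of Theorem~\ref{thm:table}.}
\emph{(i)} Each seminorm test compares $|x|_*$ with a threshold of at least $\delta$, for a vector whose norm is bounded by a polynomial in $\kappa$. As in Lemma~\ref{lem:code}, only $O(\kappa\log(\kappa/\delta))$ indices $j$ matter. Each repetition of Step~2 follows a deletion, and the sets $\mathcal A_j$ grow strictly until they become constant. The work is thus polynomial in $M$, $\kappa$, $1/\eps$ and the sizes of the codebooks, and linear in the size of $\Omega$.

For rational data, all codewords are rational. Over a common denominator, an inversion multiplies the bit length by at most a constant, up to lower-order terms. The resulting factor $2^{O(b^2/\delta^2)}$ is absorbed in the bound. The only other numbers needed are the vectors $\hat F(\zeta)$, for which it suffices to approximate $\tanh$ and its derivative to polynomially many bits.\smallskip\\
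\emph{(ii)} Let $z,z'\in\kappa\B$ satisfy $x'=F(z)+\omega$ with $\omega\in\Omega$. By~\eqref{eq:semi} and Lemma~\ref{lem:remainder},
\[
|F(z)-F([z])|_*\le\delta+\kappa|\Psi(z)-\Psi([z])|\le(1+\kappa^4)\delta.
\]
Rounding $z'$ and replacing $F$ by $\hat F$ add at most $\delta$ each. Since $3+\kappa^4\le2\kappa^4$,
\begin{equation}\label{eq:edge}
[z']\in\Post([z],\omega).
\end{equation}

Let $\mathcal C^\star=\{[z]:z\in\mathcal S_\eps\}$. By (A1) and $\delta\le\eps/2$, Step~1 retains $\mathcal C^\star$. Suppose that $\mathcal C^\star\subseteq\mathcal C$ before Step~2. Fix $z\in\mathcal S_\eps$ and an $\eps$-admissible regulator with $z(0)=z$. Any $\omega\in\Omega$ is a disturbance allowed by Definition~\ref{def:adm}, so the next pair lies in $\mathcal S_\eps$. By~\eqref{eq:edge}, $\Post([z],\omega)$ meets $\mathcal C$.

Suppose that $[z]$ has infinite rank. For each $\zeta\in\mathcal C$ of infinite rank, there is $\omega\in\Omega_0$ such that $\Post(\zeta,\omega)$ contains no element of finite rank. At each time $k$, feed the regulator this disturbance for $\zeta=[z(k)]$. By~\eqref{eq:edge}, every $[z(k)]$ has infinite rank. However, the disturbances are bounded by $2\eta\le\eps$, so (A2) gives $|z(k)|\le5\kappa\eta$ for large $k$. Then $|[z(k)]|\le10\kappa\eta$ by Lemma~\ref{lem:code}, and the rank is zero. This is a contradiction.

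Step~3 therefore never deletes an element of $\mathcal C^\star$. If $\mathcal S_\eps\ne\emptyset$, zero disturbances give $z(k)\to0$, so $[z(k)]=0$ eventually and $0\in\mathcal C^\star$. Hence Step~4 also retains $\mathcal C^\star$. Finally, $\zeta=[z]$ satisfies $|x-\xi|_*\le\delta$, which proves $\mathcal X_\eps\subseteq\hat{\mathcal X}$.\hfill$\square$\smallskip\\
\textbf{Proof of Theorem~\ref{thm:main}.}
\emph{(i)} Since $\hat{\mathcal X}\ne\emptyset$, we have $0\in\mathcal C$.

\emph{Error bounds.} We show by induction that the rules are well defined and that
\begin{equation}\label{eq:inv}
\begin{aligned}
|\zeta(k)|&\le\kappa,& |e(k)|_*&\le6\kappa^5\delta,\\
|e(k)|&\le2\kappa^6,& |Le(k)|&\le2\rho\kappa^6.
\end{aligned}
\end{equation}
At time $0$, and whenever Rule~1 is used, $|e|_*\le\delta$ and $|e|\le2\kappa$. This implies~\eqref{eq:inv}.

Assume~\eqref{eq:inv} at time $k$, so that $|z(k)|\le3\kappa^6$. From~\eqref{eq:error},
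\begin{equation}\label{eq:chi}
\chi(k+1)=F(\zeta(k))+w(k)+\psi(k),
\end{equation}
where $\psi(k)=\Psi(z(k))-\Psi(\zeta(k))$. Lemma~\ref{lem:remainder} gives
\[
|\psi(k)|\le\kappa^2\cdot3\kappa^6\cdot6\kappa^5\delta=\eta.
\]
If Rule~2 is used at time $k+1$, then $e(k+1)=(Le(k),0)$, and~\eqref{eq:inv} persists.

Suppose that Rule~3 is used at time $k+1$. After Rule~1 or~3, we have $d(k)=\psi(k)$. After Rule~2, we have $d(k)=F(\zeta(k))+\psi(k)$, and~\eqref{eq:local} gives $|d(k)|\le\lambda r+\eta\le r$. In both cases $d(k)\in\eps\B$ and $\zeta^\circ\in\mathcal C$, so~\eqref{eq:rule} is well defined.

Let $\Delta=\chi(k+1)-\xi(k+1)$. Using $\chi(k+1)=F(\zeta^\circ)+w(k)+d(k)$ and the definition of $\Post$, we obtain
\begin{align*}
|\Delta|_*&\le2\kappa^4\delta+3\delta\le3\kappa^4\delta,\\
|\Delta|&\le(\kappa^2+\kappa^5)+\kappa+1+\kappa\le2\kappa^5.
\end{align*}
Since $e(k+1)=(Le(k)+\Delta,0)$,
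\begin{align*}
|e(k+1)|_*&\le6\lambda\kappa^5\delta+3\kappa^4\delta=6\kappa^5\delta,\\
|e(k+1)|&\le2\rho\kappa^6+2\kappa^5=2\kappa^6.
\end{align*}
The input component of $e(k+1)$ is zero, so $|Le(k+1)|\le\rho|e(k+1)|$. This proves~\eqref{eq:inv}.

\emph{Constraints.} Under Rules~1 and~3, $\zeta(k)\in\mathcal C$ and $|Ge(k)|_\infty\le6\kappa^5\delta\le\eps/2$, so $Gz(k)\le g$. Under Rule~2, $|Gz(k)|_\infty\le\kappa r+6\kappa^5\delta\le\eps/2$. Moreover, $0\in\mathcal C$ implies $g\ge(\eps/2)\mathbf 1$. The constraints thus hold at all times.

\emph{Return to the base gain.} Let $\delta_0=\delta/(2\kappa^2)$. Call a time $k$ \emph{calm} if $|w_{\mathrm e}(k)|\le\delta_0$ and $|s(k)|\le\delta_0$. Call a pair \emph{local} if it equals $(\xi,0)$ with $|\xi|\le r$. Three facts hold at a calm time $k$.

(F1) If Rule~1 is used, then $|z(k)|\le\delta_0$. By~\eqref{eq:semi}, $\zeta(k)=0$ and $|e(k)|\le\delta_0$. Thus Rules~1 and~2 both make $\zeta(k)$ local.

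(F2) If $\zeta(k-1)$ is local or has rank zero, Rule~3 is not used. In the first case,~\eqref{eq:local} and~\eqref{eq:chi} give $|\chi(k)|\le\lambda r+2\eta\le r$. In the second case, since $100\kappa^3\eta\le1$,
\[
|\chi(k)|\le10\kappa^2\eta+100\kappa^5\eta^2+2\eta\le12\kappa^2\eta=r.
\]

(F3) If Rule~3 is used at times $k-1$ and $k$, the rank strictly decreases. Indeed, $[w(k-1)]=0$ and $|[d(k-1)]|\le2\eta$, so the abstract disturbance lies in $\Omega_0$. The rank of $\zeta(k-1)$ is positive by (F2), and Steps~2 and~4 then give a successor of lower rank.

Let $N_{\mathcal C}$ be the size of $\mathcal C$. By (F1)--(F3), in an interval of calm times Rule~3 can occur only in the first $N_{\mathcal C}$ instants. Afterwards $\zeta(k)$ is local, and either $|e(k)|\le\delta_0$ or $e(k)=(Le(k-1),0)$. Choose $N_1$ with $2\kappa^6\rho^{N_1}\le r$, and let $N_0=N_{\mathcal C}+N_1$.

If $k\ge N_0$ and the times $k-N_0,\dots,k$ are calm, then $|e(k)|\le\max\{2\kappa^6\rho^{N_1},\kappa\delta_0\}\le r$. Therefore
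\begin{equation}\label{eq:settled}
|z(k)|\le2r,\qquad|\ub(k)|\le|s(k)|.
\end{equation}
The same holds if $k<N_0$ and the times $0,\dots,k$ are calm. In that case $|x(0)|\le\delta_0$, so Rule~3 is never used up to time $k$ and $|e(k)|\le\kappa\delta_0$.

\emph{Gain.} Define
\[
\iota(k)=\frac1{\delta_0}\sum_{j=\max\{0,k-N_0\}}^{k}\big(|w_{\mathrm e}(j)|+|s(j)|\big).
\]
At each time, either~\eqref{eq:settled} holds or $\iota(k)\ge1$. In the first case we use~\eqref{eq:local}, as $2r\le1/(2\kappa^4)$. In the second we use $|z|\le3\kappa^6$. For all $k$, this gives
\begin{align*}
|x(k+1)|&\le\lambda|x(k)|+2\kappa|s(k)|+|w(k)|+3\kappa^6\iota(k),\\
|\ub(k)|&\le|s(k)|+3\kappa^6\iota(k).
\end{align*}
Since $\|\boldsymbol\iota\|_p\le(N_0+1)(\|\mathbf w_{\mathrm e}\|_p+\|\mathbf s\|_p)/\delta_0$, Young's convolution inequality yields~\eqref{eq:gain}.\smallskip\\
\emph{(ii)} Let $\mathbf z$ be the response of the given regulator to $\mathbf w_{\mathrm e}$. Define $\boldsymbol{\mathcal M}$ by $\tilde u(k)=\ub(k)$ and $s(k)=|z(k)|$ as long as $w_{\mathrm e}(0{:}k)\in\mathcal X_0\times\W^k$, and by zero from the first time at which this fails. The operator is causal, and it maps $\ell_p$ into $\ell_p$ by~\eqref{eq:spec}.

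Suppose that the two loops have the same state at time $k$. The proposed pair is then $z(k)\in\mathcal S_\eps$. It satisfies $|z(k)|\le\min\{\kappa,s(k)\}$, and $[z(k)]\in\mathcal C$ by Theorem~\ref{thm:table}. Rule~1 applies, so the inputs and the next states agree. The claim follows by induction.\hfill$\square$\smallskip\\
\textbf{Proof of Theorem~\ref{thm:cost}.}
The atoms lie in $\W$, so the proof of Theorem~\ref{thm:table}(ii) is unchanged. Adding them multiplies the size of $\Omega$ by at most $(T+1)S$. Together with the $T$ stages of~\eqref{eq:dp}, this gives the operation count.

The induction for~\eqref{eq:inv} allows any successor in $\Post\cap\,\mathcal C$ and any $\omega\in\Omega$ with $|\omega-w-d|_*\le2\delta$. It does not use the failure of Rules~1 and~2. Hence~\eqref{eq:inv} and the constraints hold. Treating the times $0,\dots,T$ as not calm adds a finitely supported sequence to $\boldsymbol\iota$, so~\eqref{eq:spec} follows.

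By~\eqref{eq:dp} and independence, our regulator satisfies
\[
\Phi_k(\zeta(k))\ge l_k(\Cp\zeta(k))+\mathbb E[\Phi_{k+1}(\zeta(k+1))\mid w(0{:}k-1)].
\]
Summing over $k$ and using~\eqref{eq:inv} gives
\begin{equation}\label{eq:upper}
\mathbb E[\mathcal J]\le\Phi_0(\zeta(0))+6\kappa^5\delta(T+1).
\end{equation}

Now take any $\eps$-admissible regulator from $x(0)$, with pairs $z'(k)$ and loss $\mathcal J'$. Let $d(k)$ attain the maximum in~\eqref{eq:dp} for $[z'(k)]$ and $w(k)$. This perturbation is allowed in~\eqref{eq:value}. By~\eqref{eq:edge} and Theorem~\ref{thm:table}(ii), $[z'(k+1)]$ is a candidate in the inner minimum. Therefore
\[
\Phi_0([z'(0)])\le\mathbb E\sum_{k=0}^Tl_k(\Cp[z'(k)])\le\mathbb E[\mathcal J']+\delta(T+1).
\]
Also $[z'(0)]$ is a candidate for $\zeta(0)$, so $\Phi_0(\zeta(0))\le\Phi_0([z'(0)])$. Combine this with~\eqref{eq:upper}, use $(6\kappa^5+1)\delta\le\eps$, and take the infimum over regulators.\hfill$\square$\smallskip\\
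\textbf{Proof of Theorem~\ref{thm:lower}.}
In this proof, $s$ denotes a machine state and $c$ a vector. Let $t_1=\lceil t\rceil+1$. By the deterministic time hierarchy theorem~\cite[Ch.~3]{ab}, some language is decidable in time $O(N^{t_1})$ on words of length $N$, but not in time $O(N^{t_1-1})$. We reduce it to instances with $M=O(N)$. Implied constants may depend on $\eps$ and on the language.

\emph{A register game.} Consider a machine with finitely many control states and $h$ registers with values in $\{0,\dots,N-1\}$. A control state is accepting, rejecting, existential, universal or an instruction. An existential or universal state has two successors $s_0,s_1$, chosen by the corresponding player, and leaves the registers unchanged. An instruction reads one register and, as a function of its value, rewrites it and selects the next state.

For large $N$, a one-tape machine decides the language in fewer than $N^{2t_1+1}-1$ steps and then idles on its first cell, displaying the answer. Each symbol of its computation table is determined by three adjacent symbols of the preceding row. As in~\cite{cks}, the existential player claims that the first cell of row $N^{2t_1+1}-1$ shows acceptance. This player justifies a claim by naming three predecessor symbols that produce it. The universal player selects one of them as the new claim. Claims about the left boundary or the initial row are checked directly.

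A true claim can always be justified by true claims, whereas every justification of a false claim contains a false one. All plays are therefore finite, and the existential player wins exactly when the word is accepted. The row and column counters, written in base $N$, occupy $h=4t_1+2$ registers. The input word is read by an instruction on the lowest column digit. The number of control states is independent of $N$, and we take the initial state to be existential. Since $t\ge10$,
\begin{equation}\label{eq:budget}
h+1\le4t+11\le10t=1/a^2.
\end{equation}

\emph{The constraints.} Introduce one \emph{cell} for each control state and one for each combination of a register and a value. A configuration marks $h+1$ of these $O(N)$ cells. Index $\mu$ by the cells, and $w_2$ by the cells and one extra index $0$.

Every disturbance $w(k)\in\W\oplus\eps\B$ equals $(0,c(k),0,0)$, with $|c(k)|\le1$, plus a vector of norm at most $2\eps$. Fix one such decomposition. The scaled blocks $x_1$, $x_3$ and $x_4$ of $x(k+2)$ then give readings of
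\begin{gather*}
\mu=\mu(k),\quad c=c(k),\quad\mu'=\mu(k+1),\\
\alpha=\alpha(k+1),\quad\phi=\tanh(30\alpha)-\alpha,
\end{gather*}
with an error of at most $6\eps/a$ in each entry. Consider the inequalities
\begin{subequations}\label{eq:clauses}
\begin{align}
\mu_s+\mu_i-\mu'_{i'}&\le1,\label{eq:c1}\\
\mu_s-\mu'_{s_0}-\mu'_{s_1}&\le0&&(s\text{ existential}),\label{eq:c2}\\
\mu_s+c_0-\mu'_{s_1}&\le1&&(s\text{ universal}),\label{eq:c3}\\
\mu_s-c_0-\mu'_{s_0}&\le1&&(s\text{ universal}),\label{eq:c4}\\
\mu_s&\le0&&(s\text{ rejecting}),\label{eq:c5}\\
\pm(\mu_i-\alpha)+4c_i&\le4&&(\text{all cells }i),\label{eq:c6}\\
\phi&\le0.\label{eq:c7}
\end{align}
\end{subequations}
Inequality~\eqref{eq:c1} is imposed for each non-halting state $s$ and each register cell $i$. If $s$ does not read the register of $i$, we take $i'=i$. If it does, we impose it twice, with $i'$ the rewritten register cell and with $i'$ the next control state.

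Define $\mathbb Y$ by applying~\eqref{eq:clauses} to the readings, adding $1/20$ to each right-hand side, and multiplying by $a$. The resulting rows have norm at most $9$. Also bound all entries of $u$ and $x$ by $5$ in absolute value. We have $|\AK|=1/2$, $|L|\le30$, $|V|=30$ and $|B_\sigma|=1$, so Assumption~\ref{ass:scale} holds with $\kappa=30$ and no performance rows.

Let $x_1(0)=(a\mu(-1),0)$, where $\mu(-1)$ is the indicator of the initial configuration, and let the other blocks be zero. This corresponds to $\mu(-2)=0$, $c(-2)=c(-1)=0$ and $\alpha(-1)=0$. The instance has $M=O(N)$, has entries in a fixed finite set, and can be written in time $O(N^3)$.

\emph{Accepted words give case (a).} The regulator lets $\mu(k+1)$ be the indicator of the next configuration under a winning strategy. At a universal state it takes $s_1$ if $c_0(k)\ge0$, and $s_0$ otherwise. After acceptance it keeps $\mu=0$. At most one cell has $c_i(k)>3/4$. The regulator sets $\alpha(k+1)=\mu_i(k)$ if there is such a cell, and $\alpha(k+1)=0$ otherwise.

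All of~\eqref{eq:clauses} then holds for every $k\ge-2$. The coefficients of each inequality have absolute sum at most $6$, so the constraints hold with margin at least $a/20-36\eps\ge\eps$. By~\eqref{eq:budget}, $|u|^2\le2$, and~\eqref{eq:hard} gives $|z|\le4$. This proves (A1). The play is finite, so eventually $u=0$ and $|x^+|\le|x|/2+|w|$. This proves (A2).

\emph{Rejected words give case (b).} Fix a regulator. We use only disturbances $(0,c,0,0)\in\W$, for which the readings are exact. Suppose that the constraints are never violated under such disturbances when they are eventually zero.

On $[0.1,0.9]$ we have $\phi\ge\tanh3-0.9>1/20$, so~\eqref{eq:c7} excludes these values of $\alpha$. If some $\mu_i(k)$ lay in $(0.2,0.8)$, choosing $c(k)$ as the $i$-th unit vector would force $|\mu_i(k)-\alpha(k+1)|\le1/20$ by~\eqref{eq:c6}, which is impossible. Hence each cell is always \emph{high} ($\mu_i\ge0.8$) or \emph{low} ($\mu_i\le0.2$).

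Suppose that all cells of a non-halting configuration are high at time $k$, and that the universal player wins from it. This holds at $k=-1$. If its state is universal, let $c(k)$ have the single nonzero entry $c_0=\pm1$ that selects the winning move. Otherwise, let $c(k)=0$.

With the slack $1/20$, inequality~\eqref{eq:c1} gives $\mu'_{i'}\ge0.55$ for each required cell. At an existential state,~\eqref{eq:c2} gives $\mu'_{s_0}+\mu'_{s_1}\ge0.75$. At a universal state,~\eqref{eq:c3} or~\eqref{eq:c4} gives at least $0.75$ for the selected successor. A cell that is not low is high. Therefore all cells of a successor configuration are high at time $k+1$, and the universal player still wins from it. After finitely many steps a rejecting state is high, which violates~\eqref{eq:c5}. This contradiction proves (b).

An algorithm with running time $O(M^t)$ would thus decide the language in time $O(N^3+N^t)=O(N^{t_1-1})$, contrary to its choice.\hfill$\square$

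\end{document}
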